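# Learning-to-Learn the Bayes Algorithm from a Few Points per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the best of all learning algorithms for an environment of linear tasks can itself be learned efficiently. We show that it can when the weight vectors have a strongly log-concave law. This nonparametric class contains a prior for every strongly convex regularizer.

For regression with Gaussian noise, arbitrary bounded inputs and bounded signal-to-noise ratio, we give an online meta-algorithm that uses $O(1/\varepsilon)$ points per training task. The algorithm it returns has transfer risk at most $1+\varepsilon$ times the Bayes risk, at every test sample size simultaneously. For fixed $\varepsilon$, the number of tasks and the running time are polynomial. We prove that both the number of points per task and the degree of the polynomial must grow as a power of $1/\varepsilon$. A model-free inequality for exchangeable data extends the approach to classification with well-spread inputs.

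## 1. Introduction

Learning-to-learn (LTL) uses tasks drawn from an unknown environment to choose the inner algorithm that will be run on the next task [4]. The quality of this choice is its transfer risk. The algorithm of least transfer risk is the Bayes algorithm whose prior is the environment, and it is therefore the natural target of LTL.

Efficient methods with guarantees usually aim lower. Denevi, Ciliberto, Grazzi and Pontil [7] run stochastic gradient descent (SGD) with the regularizer $\frac\lambda2\|w-h\|^2$ and learn the bias $h$ online. They bound the excess risk in terms of the spread of the weight vectors around their mean, and they leave other forms of task relatedness open. If each of $d$ coordinates fluctuates at unit scale, their bound is of order $\sqrt{d/n}$, up to a logarithm. It is uninformative for $n\le d$ points, which is where prior knowledge matters most.

We treat at once every form of relatedness that a strongly convex regularizer can express. The weight vectors may have any density proportional to
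$$\exp\big(-\tfrac\lambda2\|w-h\|^2-f(w)\big),\qquad f\text{ convex},$$
or be a linear image of such vectors. This covers a common mean, a shared subspace, arbitrary convex constraints, and elastic-net or group penalties in an unknown basis. The learner receives no parametrization of $f$. It never sees a weight vector, and each training task is far too small to estimate one.

**Contributions.** Our principal result concerns regression. With $O(1/\varepsilon)$ points from each of polynomially many tasks, SGD on a convex meta-objective learns an algorithm within a factor $1+\varepsilon$ of the Bayes risk (Thm. 8 and Cor. 9). The size of the training tasks depends neither on the dimension nor on the size of the test task. The main step shows that the Bayes prediction is close to a polynomial of degree $O(1/\varepsilon)$ in the labels, however ill-conditioned the inputs are (Thm. 3).

Our second contribution is a model-free principle behind this phenomenon. If posterior correlations between fresh points remain small, Bayes predictions are close to sums of functions of a few points (Thm. 5). This applies to all likelihoods given by convex Lipschitz losses. For logistic classification it yields a polynomial-time method when the inputs are well spread and come from a pool of polynomial size.

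Finally, we prove lower bounds for all meta-algorithms (Thm. 10). They show that the number of points per task, and the exponent in the number of tasks, are optimal up to a power.

**Paper Organization.** Sec. 2 fixes the setting and Sec. 3 defines the inner algorithms. Sec. 4 compares the best of them with the Bayes algorithm. Sec. 5 presents and analyzes the meta-algorithm. Sec. 6 contains the lower bounds and Sec. 7 lists open questions.

**Previous Work.** Online LTL methods [7, 8, 14] compete with the best upper bound within a parametric family of regularizers. They do not require a well-specified model, as we do, but they make no comparison with the Bayes algorithm. Sharper results exist for shared subspaces [22], Gaussian priors [17] and finitely supported priors [16].

The closest LTL result is that of Goyal et al. [12]. They approach the Bayes risk for strongly log-concave priors in a known parametric family. Their number of tasks grows with the number of hyperparameters, and they assume an empirical risk minimization oracle. In empirical Bayes, the known rates for general multivariate priors deteriorate exponentially with the dimension [19], while moment methods for high-dimensional regression treat independent coordinates [9]. Meta-learning from very small tasks is studied in [2, 3] for realizable classification. We know of no earlier polynomial-time guarantee against the Bayes algorithm for arbitrary strongly log-concave priors.

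Several of our tools come from elsewhere. Our inner algorithm is a higher-degree form of linear Bayes estimation [13], and its benchmark is the low-degree error of [21]. Prop. 2 is a recent approximation theorem, announced by Bizeul and Klartag and proved in [10]. See also [18], where it is used in a study of score estimation. Our Lemma 4 is a discrete counterpart of the heat-flow monotonicity of Klartag and Putterman [15]. Its one-step estimate follows the analysis of higher-order random walks in [1]. That analysis was refined in [11] for functions orthogonal to low levels, but without the gain proportional to the level that we need.

## 2. Preliminaries

We write $C,c$ for positive universal constants, which may change between occurrences. For $\Gamma\succ0$, a random vector is *$\Gamma$-log-concave* if its density is $\exp(-\frac12v^\top\Gamma^{-1}v-f(v))$, with $f$ convex and possibly infinite. We use two classical facts [6, 20].

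- Its image under a surjective affine map $v\mapsto Av+a$ is $A\Gamma A^\top$-log-concave.
- For every locally Lipschitz $g$, writing $\|a\|_\Gamma^2=a^\top\Gamma a$,
$$\operatorname{Var}g\le \mathbb E\|\nabla g\|_\Gamma^2.\tag{1}$$

A task $\mu$ is specified by a weight vector $w\in\mathbb R^d$ and an input distribution $P$.

**Assumption 1 (Bounded Inputs).** The distribution $P$ is independent of $w$ and supported on the ball of radius $R$.

**Assumption 2 (Strongly Log-Concave Environment).** We have $w=h+\Sigma^{1/2}v$, where $h\in\mathbb R^d$, $\Sigma\succeq0$ and $v$ is $I$-log-concave. Moreover, $x^\top\Sigma x\le s$ almost surely.

The learner knows neither $h$, nor $\Sigma$, nor the law of $v$. The number $s$ bounds the variance across tasks of one response $\langle w,x\rangle$. For $\Sigma=I$ and $R=1$ we have $s=1$, although the total variance of $w$ can be $d$.

### 2.1 Single-Task Learning

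A task generates i.i.d. points $z_i=(x_i,y_i)$, and we write $Z_n=(z_1,\dots,z_n)$. We consider two models.

**(R) Regression.** Here $y=\langle w,x\rangle+\xi$, with independent noise $\xi\sim N(0,1)$. The distribution $P$ may vary across tasks. We fix $B\ge(1+R^2\mathbb E\|w\|^2)^{1/2}$.

**(C) Classification.** Here $y\in\{\pm1\}$ has conditional probability $(1+e^{-y\langle w,x\rangle})^{-1}$. All tasks share $P$, which is supported on a known set $\mathcal X$ of $D$ points. We fix $B\ge\sum_{x\in\mathcal X}\mathbb Ee^{|\langle w,x\rangle|}$.

In both models there are a known map $\psi$ and random vectors $(\omega_i)$, jointly independent of the inputs, such that
$$y_i=\langle\omega_i,\psi(x_i)\rangle,\qquad\|\psi\|\le1,\qquad(\mathbb E\|\omega_i\|^p)^{1/p}\le CpB\quad(p\ge1).\tag{2}$$
In (R), take $\psi(x)=(x/R,1)/\sqrt2$ and $\omega_i=\sqrt2(Rw,\xi_i)$. The moment bound is Borell's inequality for norms of log-concave vectors [5]. In (C), let $\psi(x)\in\mathbb R^D$ be the indicator of $x$, and let $\omega_i$ list a fresh label for every point of $\mathcal X$.

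### 2.2 Learning-to-Learn (LTL)

An inner algorithm $A$ maps $Z_n$ to a predictor. Its transfer risk is
$$\mathcal E_n(A)=\mathbb E\big(A(Z_n)(x_{n+1})-y_{n+1}\big)^2,$$
where the expectation includes the draw of the task. The Bayes algorithm $A^*$ predicts $\mathbb E[y_{n+1}\mid Z_n,x_{n+1}]$. Writing $\mathcal E_n^*$ for its risk, we have
$$\mathcal E_n(A)-\mathcal E_n^*=\mathbb E\big(A(Z_n)(x_{n+1})-A^*(Z_n)(x_{n+1})\big)^2.\tag{3}$$
We call (3) the *gap*. In classification, its square root bounds the excess misclassification probability of the sign of the prediction.

The meta-algorithm observes $T$ independent tasks with $m$ points each. We are interested in the case $m\ll n$.

## 3. Polynomial Prediction from the Moments of the Labels

Fix $k\ge1$ and $m=2k$. Consider predictions that are polynomials of degree at most $k$ in $y_1,\dots,y_n$, with coefficients depending arbitrarily on $x_1,\dots,x_{n+1}$. Let $\mathcal E_{n,k}$ be the least transfer risk of such a rule. The case $k=1$ already contains ridge regression and square-loss SGD, with any fixed bias, preconditioner and step sizes.

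The optimal coefficients depend only on label moments of order at most $m$. To represent them, let $\alpha=(\alpha_1,\dots,\alpha_r)$ range over the $2^m$ tuples of positive integers with sum at most $m$, including the empty tuple. Define
$$y^\alpha=\prod_{i\le r}y_i^{\alpha_i},\qquad\phi_\alpha(x_1,\dots,x_r)=\bigotimes_{i\le r}\psi(x_i)^{\otimes\alpha_i},\qquad\theta^*_\alpha=\mathbb E\bigotimes_{i\le r}\omega_i^{\otimes\alpha_i}.$$
By (2), the conditional mean of $y^\alpha$ given all the inputs is $\langle\theta_\alpha^*,\phi_\alpha\rangle$.

Our inner algorithm is parametrized by a guess $\theta=(\theta_\alpha)$ of these tensors. Let $\beta\in\mathbb N^{n+1}$ have $|\beta|\le m$ and support $i_1<\dots<i_r$. We put
$$M_\theta(\beta)=\langle\theta_\alpha,\phi_\alpha(x_{i_1},\dots,x_{i_r})\rangle,\qquad\alpha=(\beta_{i_1},\dots,\beta_{i_r}).$$

> **Algorithm 1: Within-Task Algorithm $A_\theta$**
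>
> **Input:** tensors $\theta$, parameter $\lambda>0$, dataset $Z_n$, query $x_{n+1}$.
>
> **Build** $\hat G_{\beta\beta'}=M_\theta(\beta+\beta')$ and $\hat b_\beta=M_\theta(\beta+e_{n+1})$, for $\beta,\beta'\in\mathbb N^n\times\{0\}$ with $|\beta|,|\beta'|\le k$.
>
> **Compute** $\hat c=(\hat G_++\lambda I)^{-1}\hat b$, where $\hat G_+$ is the positive semidefinite part of $\hat G$.
>
> **Return** $\sum_\beta\hat c_\beta\prod_{i\le n}y_i^{\beta_i}$.

The running time is polynomial in $(n+\dim\psi)^k$. We measure the quality of $\theta$ by
$$\operatorname{Err}(\theta)=\sum_\alpha\mathbb E\langle\theta_\alpha-\theta_\alpha^*,\phi_\alpha\rangle^2.$$
The next statement is proved in App. A.

**Proposition 1.** Under Asm. 1 and 2, in both models and for every $\lambda\in(0,1]$,
$$\mathcal E_n(A_\theta)-\mathcal E_{n,k}\le(CnkB)^{Ck}\big(\lambda+\lambda^{-2}\operatorname{Err}(\theta)\big).$$

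## 4. The Advantage of the Right Moments

We now show that $\mathcal E_{n,k}$ is close to the Bayes risk for a degree $k$ that does not grow with the dimension.

### 4.1 Regression

We use the following known inequality [10, 18]. For completeness, App. B derives this version from Lemma 4 below.

**Proposition 2 (Polynomial Approximation).** Let $y$ be $\Gamma$-log-concave and let $g$ be continuously differentiable. Then
$$\inf_{\deg p\le k}\mathbb E(g(y)-p(y))^2\le\frac4{k+1}\,\mathbb E\|\nabla g(y)\|_\Gamma^2.$$

For a vector of $n$ labels, $\Gamma$ can have eigenvalues of order $n$. A Euclidean Lipschitz bound on the Bayes prediction is therefore not enough. We instead control its gradient on average over the choice of the held-out point.

**Theorem 3 (Gap for the Right Moments).** In model (R), under Asm. 1 and 2, for all $n,k\ge1$,
$$\mathcal E_{n,k}-\mathcal E_n^*\le\frac{16\,s(1+s)^2}{k+1}.$$

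**Proof.** Condition on the matrix $X$ with rows $x_1,\dots,x_{n+1}$. Put $u=Xw$ and $\Gamma=I+X\Sigma X^\top$. The label vector $y=u+\xi$ is an affine image of $(v,\xi)$, so it is $\Gamma$-log-concave.

Let $\bar u(y)=\mathbb E[u\mid y]$ and $S(y)=\operatorname{Cov}(u\mid y)$. Differentiating the Gaussian likelihood gives $\nabla\bar u=S$. Given $y$, the vector $v$ is $(I+\Sigma^{1/2}X^\top X\Sigma^{1/2})^{-1}$-log-concave. Hence (1) yields
$$0\preceq S\preceq I-\Gamma^{-1}.$$
In particular $S^2\preceq S$. Using also $(\Gamma^{-1})_{ii}\ge1/\Gamma_{ii}$, we obtain
$$\operatorname{tr}(S\Gamma S)\le\operatorname{tr}(S\Gamma)\le\operatorname{tr}(\Gamma-I)\le(n+1)s,\qquad S_{ii}^2\Gamma_{ii}\le\Gamma_{ii}-1\le s.\tag{4}$$

Let $g_i(y_{-i})=\mathbb E[u_i\mid y_{-i}]$ be the Bayes prediction of $y_i$ from the other labels. The noise $\xi_i$ is independent of $(u,y_{-i})$. Thus, for $j\ne i$,
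$$\partial_jg_i=\operatorname{Cov}(u_i,u_j\mid y_{-i})=\operatorname{Cov}(y_i,\bar u_j(y)\mid y_{-i}).$$
Given $y_{-i}$, the scalar $y_i$ is $(1+s)$-log-concave, because $(\Gamma^{-1})_{ii}\ge1/(1+s)$. Cauchy–Schwarz and two applications of (1) give, for every vector $a$,
$$\operatorname{Cov}(y_i,\langle a,\bar u\rangle\mid y_{-i})^2\le(1+s)^2\,\mathbb E[\langle a,Se_i\rangle^2\mid y_{-i}].$$

Let $\Gamma_{-i}$ be $\Gamma$ without its $i$-th row and column. Sum the last inequality over the rows $a$ of $\Gamma_{-i}^{1/2}$, extended by $a_i=0$. This gives
$$\mathbb E\|\nabla g_i\|_{\Gamma_{-i}}^2\le(1+s)^2\,\mathbb E\|Se_i-S_{ii}e_i\|_\Gamma^2\le2(1+s)^2\,\mathbb E\big[(S\Gamma S)_{ii}+S_{ii}^2\Gamma_{ii}\big].$$
By (4), the average of the right side over $i$ is at most $4s(1+s)^2$.

The vector $y_{-i}$ is $\Gamma_{-i}$-log-concave. By Prop. 2, the squared distance of $g_i$ from polynomials of degree at most $k$ has average over $i$ at most $16s(1+s)^2/(k+1)$. The inputs are exchangeable, so after integrating over $X$ every term of this average equals $\mathcal E_{n,k}-\mathcal E_n^*$. ∎

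### 4.2 General Environments

Discrete labels need a different argument. In this subsection, the environment is any distribution over distributions $\mu$ of a point $z$. We write $\mu(a)=\mathbb E_{z\sim\mu}a(z)$.

**Definition (Susceptibility).** The environment has susceptibilities $\chi_0,\chi_1,\dots$ if, for almost every $Z_j$ and every bounded function $a$,
$$\operatorname{Var}\big(\mu(a)\mid Z_j\big)\le\chi_j\,\mathbb E\big[\operatorname{Var}_\mu(a)\mid Z_j\big].\tag{5}$$

Thus, after $j$ points are observed, the variance of any statistic across tasks is at most $\chi_j$ times its variance within tasks. By truncation, (5) extends to square-integrable $a$.

Let $g$ be square integrable, and either a symmetric function of $Z_n$ or a function of $\mu$. In the second case we take $n=\infty$. Define
$$g_j=\mathbb E[g\mid Z_j],\qquad F_j=\mathbb Eg_j^2,\qquad\Delta_j(g)=F_j-F_{j-1},\qquad N_j=\frac{j\,\Delta_j(g)}{F_j}.$$
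The ratio $N_j$ acts as an effective degree. The following lemma shows that it can decrease only slowly.

**Lemma 4 (Monotonicity of the Effective Degree).**

1. If $1\le j<n$ and $F_j>0$, then $N_{j+1}\ge N_j/(1+\chi_{j-1})$.
2. If $g$ is a function of $\mu$, then $\Delta_j(g)\le\chi_{j-1}\,\mathbb E\operatorname{Var}(g\mid Z_{j-1})$.

**Proof.** Write $\chi=\chi_{j-1}$ and $\Delta_j=\Delta_j(g)$. Given $Z_{j-1}$, let $a(z)=g_j(Z_{j-1},z)-g_{j-1}$. Then $a(z_j)$ is conditionally centered and $\mathbb Ea(z_j)^2=\Delta_j$. By (5) and the law of total variance,
$$\mathbb E\mu(a)^2\le\frac\chi{1+\chi}\Delta_j.\tag{6}$$

Let $U$ be the average of the symmetric function $g_j$ over the $j+1$ datasets obtained by deleting one point of $Z_{j+1}$. By exchangeability, $\mathbb E[g_{j+1}U]=F_j$. Two distinct terms of $U$ share $j-1$ points, so their inner product is $F_{j-1}+\mathbb E\mu(a)^2$. Hence (6) gives
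$$\mathbb EU^2\le F_j-\frac j{j+1}\cdot\frac{\Delta_j}{1+\chi}.$$
Insert this into the Cauchy–Schwarz inequality $F_j^2\le F_{j+1}\mathbb EU^2$ and rearrange. This proves the first claim.

If $g$ is a function of $\mu$, then $\Delta_j=\mathbb E[(g-g_{j-1})\mu(a)]$. The second claim follows from Cauchy–Schwarz and (6). ∎

We will also use the elementary implication, valid for $\kappa>0$,
$$\Delta_j(g)\ge\kappa F_j\quad\Longrightarrow\quad\sqrt{\Delta_j(g)}\le\frac2{\sqrt\kappa}\big(\sqrt{F_j}-\sqrt{F_{j-1}}\big).\tag{7}$$

**Theorem 5 (Bayes Predictions Have Low Order).** Suppose that $\chi_j\le\chi$ for all $j<n$. Let $\mathcal U_k$ be the closed span in $L^2$ of the functions that depend on at most $k$ points of $Z_n$. For every square-integrable function $q$ of the task,
$$\inf_{p\in\mathcal U_k}\mathbb E\big(\mathbb E[q\mid Z_n]-p\big)^2\le\frac{4\,n\chi\,e^{n\chi}}{k+1}\operatorname{Var}q.$$

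**Proof.** Let $g$ be the component of $\mathbb E[q\mid Z_n]$ orthogonal to $\mathcal U_k$, and assume $g\ne0$. It is symmetric, since $\mathcal U_k$ is invariant under permutations. Moreover, $F_k=0$.

At the first index $j$ with $F_j>0$ we have $N_j=j\ge k+1$. The first part of Lemma 4 therefore gives $\Delta_j(g)\ge\kappa F_j$ for all $j\le n$, where $\kappa=(k+1)e^{-n\chi}/n$. The second part gives $\Delta_j(q)\le\chi\operatorname{Var}q$. By orthogonality of martingale increments and (7),
$$F_n=\mathbb E[gq]\le\sum_{j\le n}\sqrt{\Delta_j(g)\Delta_j(q)}\le2\sqrt{\frac{\chi\operatorname{Var}q}\kappa}\,\sqrt{F_n}.$$
The squared distance in the statement is $F_n$. ∎

**Corollary 6 (Convex Lipschitz Losses).** Let Asm. 1 and 2 hold, with a common input distribution and $H=\mathbb Exx^\top$. Suppose that $y$ has conditional density $e^{-\ell(\langle w,x\rangle,y)}$, where $\ell(\cdot,y)$ is convex and $L$-Lipschitz. Then Thm. 5 applies with
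$$\chi=L^2\,\|\Sigma^{1/2}H\Sigma^{1/2}\|_{\rm op}.$$
For labels in $\{\pm1\}$, it follows that $\mathcal E_{n,k}-\mathcal E_n^*\le4n\chi e^{n\chi}/(k+1)$.

**Proof.** By convexity of $\ell$, the posterior of $v$ given any dataset is $I$-log-concave. For bounded $a$, the map $v\mapsto\mu(a)$ is Lipschitz. Its gradient is almost everywhere
$$-\mathbb E_\mu\big[(a-\mu(a))\,\ell'(\langle w,x\rangle,y)\,\Sigma^{1/2}x\big].$$
By Cauchy–Schwarz in each direction, the squared norm of this vector is at most $\chi\operatorname{Var}_\mu(a)$. Thus (1) implies (5).

For binary labels, fix the query $x$ and take $q=\mathbb E[y\mid w,x]\in[-1,1]$. Given the inputs, every element of $\mathcal U_k$ is a polynomial of degree at most $k$ in the labels. Apply Thm. 5 and average over $x$. ∎

The corollary covers the logistic and absolute losses, and it does not need a finite pool of inputs. If $\Sigma\preceq I$ and $\|H\|_{\rm op}=O(1/d)$, then $n\chi=O(1)$ throughout the regime $n=O(d)$.

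## 5. Estimating the Moments

It remains to learn $\theta^*$ from tasks with $m=2k$ points.

### 5.1 The Meta-Objective

Prop. 1 suggests minimizing $\operatorname{Err}(\theta)$ in place of the transfer risk. We assign to a dataset $Z_m$ the convex loss
$$\mathcal L_{Z_m}(\theta)=\frac12\sum_\alpha\big(\langle\theta_\alpha,\phi_\alpha\rangle-y^\alpha\big)^2.$$
Its expectation is $\frac12\operatorname{Err}(\theta)$ plus a constant. It does not involve $n$, and its gradient is computed without running the inner algorithm.

### 5.2 The Meta-Algorithm to Estimate the Moments

> **Algorithm 2: Meta-Algorithm**
>
> **Input:** degree $k$, number of tasks $T$.
>
> **Initialization:** $\theta^{(1)}=0$.
>
> **For** $t=1$ to $T$: receive $2k$ points $Z^{(t)}$ from a new task, and set
> $$\theta^{(t+1)}=\theta^{(t)}-T^{-1/2}\,\nabla\mathcal L_{Z^{(t)}}(\theta^{(t)}).$$
> **Return** $\bar\theta_T=\frac1T\sum_{t\le T}\theta^{(t)}$.

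Each task is discarded after one update. The memory and the time per update are $(2\dim\psi)^{O(k)}$. App. C proves the following standard rate.

**Proposition 7.** Under Asm. 1 and 2, in both models, $\mathbb E\operatorname{Err}(\bar\theta_T)\le(CkB)^{4k}/\sqrt T$.

### 5.3 Statistical Analysis of the Meta-Algorithm

**Theorem 8 (Gap for the Estimated Moments).** Let Asm. 1 and 2 hold. Run Alg. 1 with the output $\bar\theta_T$ of Alg. 2 and $\lambda=T^{-1/6}$. For every $n\ge1$,
$$\mathbb E\,\mathcal E_n(A_{\bar\theta_T})-\mathcal E_n^*\le\frac\Lambda{k+1}+\frac{(CnkB)^{Ck}}{T^{1/6}}.$$
Here $\Lambda=16s(1+s)^2$ in model (R). In model (C), $\Lambda=4n\chi e^{n\chi}$ with $\chi=\|\Sigma^{1/2}H\Sigma^{1/2}\|_{\rm op}$.

**Proof.** Decompose the left side as $\mathrm I+\mathrm{II}$, where
$$\mathrm I=\mathcal E_{n,k}-\mathcal E_n^*,\qquad\mathrm{II}=\mathbb E\,\mathcal E_n(A_{\bar\theta_T})-\mathcal E_{n,k}.$$
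Thm. 3 bounds $\mathrm I$ in model (R), and Cor. 6 with $L=1$ bounds it in model (C). Since $\bar\theta_T$ is independent of the test task, Props. 1 and 7 give
$$\mathrm{II}\le(CnkB)^{Ck}\big(\lambda+\lambda^{-2}T^{-1/2}\big).$$
Substituting $\lambda=T^{-1/6}$ completes the proof. ∎

Very large test tasks can be learned in isolation. This removes the dependence on $n$.

**Corollary 9 (Near-Bayes Risk at Every Sample Size).** Consider model (R) under Asm. 1 and 2. For $\varepsilon\in(0,1)$ and $s>0$, take
$$k=\lceil32s(1+s)^2/\varepsilon\rceil,\qquad T\ge(2kB/\varepsilon)^{Ck}.$$
Let $\hat A$ run $A_{\bar\theta_T}$ when $n\le B^4/\varepsilon^2$, and averaged SGD without bias otherwise. Then
$$\mathbb E\,\mathcal E_n(\hat A)\le\mathcal E_n^*+\varepsilon\le(1+\varepsilon)\,\mathcal E_n^*\qquad\text{for every }n\ge1.$$

**Proof.** For $n\le B^4/\varepsilon^2$, both terms in Thm. 8 are at most $\varepsilon/2$. For larger $n$, apply (9) of App. C within the task, with features $x/R$. The transfer risk is then at most $1+B^2/\sqrt n\le1+\varepsilon$. Finally, the noise forces $\mathcal E_n^*\ge1$. ∎

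The number of tasks depends on the dimension only through $B$. No condition number of the inputs appears. Log-concavity enters term $\mathrm{II}$ only through the moment bound in (2). Hence, in any regression environment satisfying Asm. 1 and that bound, the method competes with the exact transfer risk of square-loss SGD with the best bias.

Classification can also be handled for every $n$ when $\chi=O(1/d)$ and $R^2\mathbb E\|w\|^2=O(d)$. For $n$ above a multiple of $d/\varepsilon^2$, SGD on the logistic loss has gap $O(\varepsilon)$, by its usual risk bound and Pinsker's inequality. Below that size, Thm. 8 applies with $k=e^{O(1/\varepsilon^2)}$.

## 6. Lower Bounds

The next theorem holds for all meta-algorithms, regardless of their running time. It is proved in App. D.

**Theorem 10 (Points per Task and Number of Tasks).** Let $m\ge2$. Consider model (R) under Asm. 1 and 2, with $R=1$, $\Sigma=2I$ and $B^2=d+1$. In each case below, there is a test size $n$ at which every meta-algorithm has expected gap at least $c\,m^{-12}$ in some such environment.

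1. The dimension is $d=6m+1$, the training tasks have at most $m$ points, and $T$ is arbitrary.
2. The dimension is $d=(m+1)p$ for an integer $p\ge6$, and $T\le p^m/32$. The weight vectors of the training tasks may be revealed exactly.

A gap below $\varepsilon$ therefore requires $\varepsilon^{-\Omega(1)}$ points per task. As $B\to\infty$, it also requires $B^{\varepsilon^{-\Omega(1)}}$ tasks. Both quantities have the form given in Cor. 9.

The first case with $m=2$, combined with Props. 1 and 7 for $k=1$, shows that rules affine in the labels can have a constant gap. Learning a bias or a quadratic regularizer for the square loss thus cannot achieve Cor. 9.

**Remark (Bounded Covariance Is Not Enough).** Draw a sign vector from an $m$-wise independent family of size at most $(2d)^m$. Multiply it coordinatewise by secret uniform signs, shared by all tasks, to obtain $w$. Let the inputs be uniform basis vectors.

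For $m\ge2$, the covariance of $w$ is $I$. Tasks with $m$ points reveal nothing about the secret, so every meta-algorithm has risk at least $2-n/d$ on average over it. With the secret known, least squares over the family has risk $1+O(m\log d/n)$. For $n=\lceil\sqrt d\rceil$, the gap tends to one.

## 7. Conclusion and Future Work

In strongly log-concave regression environments, the optimal learning algorithm can be learned to any fixed accuracy in polynomial time, from tasks of constant size. The reason is that Bayes predictions are nearly determined by the joint law of a few points. Thm. 5 shows that this holds in any environment of small susceptibility.

Three questions remain open. We have not treated log-concave environments without strong convexity. Our classification algorithm needs well-spread inputs from a finite pool, whereas regression needs neither condition. Finally, the optimal power of $1/\varepsilon$ lies between $1/12$ and $1$, and we have not identified it.

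## References

[1] V. L. Alev and L. C. Lau. Improved analysis of higher order random walks and applications. STOC, 2020.

[2] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. COLT, 2024.

[3] Y. Alon, S. Hanneke, S. Moran and U. Shalit. On the ERM principle in meta-learning. arXiv:2411.17898.

[4] J. Baxter. A model of inductive bias learning. JAIR, 2000.

[5] C. Borell. Convex measures on locally convex spaces. Ark. Mat., 1974.

[6] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[7] G. Denevi, C. Ciliberto, R. Grazzi and M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. ICML, 2019.

[8] G. Denevi, D. Stamos, C. Ciliberto and M. Pontil. Online-within-online meta-learning. NeurIPS, 2019.

[9] Z. Fan, Y. Shen, H. Wang and Y. Wu. Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771.

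[10] Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

[11] R. Gotlib and T. Kaufman. Fine grained analysis of high dimensional random walks. arXiv:2208.03241.

[12] S. Goyal, R. Rongali, R. Ray and B. Póczos. Generalization guarantees on data-driven tuning of gradient descent with Langevin updates. arXiv:2604.13130.

[13] J. A. Hartigan. Linear Bayesian methods. J. Roy. Statist. Soc. B, 1969.

[14] M. Khodak, M.-F. Balcan and A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.

[15] B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. Ann. Fac. Sci. Toulouse, 2023.

[16] W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh. Meta-learning for mixed linear regression. ICML, 2020.

[17] M. Konobeev, I. Kuzborskij and C. Szepesvári. A distribution-dependent analysis of meta-learning. ICML, 2021.

[18] Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.

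[19] S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. Ann. Statist., 2020.

[20] A. Saumard and J. A. Wellner. Log-concavity and strong log-concavity: a review. Statist. Surveys, 2014.

[21] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.

[22] N. Tripuraneni, C. Jin and M. I. Jordan. Provable meta-learning of linear representations. ICML, 2021.

## Appendix

App. A proves the stability of the inner algorithm. App. B derives the approximation inequality from Lemma 4. App. C analyzes the SGD updates, and App. D constructs the environments for the lower bounds.

### A. Proof of Prop. 1

Condition on $x_1,\dots,x_{n+1}$. Let $G,b$ be the matrix and vector built by Alg. 1 from $\theta^*$. Their size is $K\le(n+1)^k$. Up to an additive constant, the risk of a coefficient vector $c$ is
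$$Q(c)=c^\top Gc-2b^\top c.$$
By (2), $\|G\|_{\rm op}\le\operatorname{tr}G\le K(CkB)^{2k}$.

Let $p^*$ be an optimal polynomial, chosen multilinear in model (C), and let $c^*$ be its coefficient vector. Since $p^*$ is an orthogonal projection of $y_{n+1}$, we have $\mathbb E(p^*)^2\le CB^2$.

**Size of the coefficients.** Given $w$, the labels are independent. We expand $p^*$ in an orthonormal basis for their conditional law.

- In (R), the basis consists of the normalized products of Hermite polynomials in the variables $y_i-\langle w,x_i\rangle$. The absolute coefficients of the $j$-th monic Hermite polynomial sum to at most $j!$. With probability at least $3/4$, we have $R\|w\|\le2B$.
- In (C), the basis consists of the products of at most $k$ distinct standardized labels. The conditional variance of $y_i$ is at least $e^{-|\langle w,x_i\rangle|}$. By Markov's inequality, with probability at least $1/2$ all these variances are at least $1/(2B)$.

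In both cases, with probability at least $1/2$, the monomial coefficients of every basis element have $\ell_1$ norm at most $(CkB)^k$. On this event, Parseval's identity and Cauchy–Schwarz give
$$\|c^*\|^2\le K(CkB)^{2k}\,\mathbb E[(p^*)^2\mid w].$$
The left side does not depend on $w$. Integrating over the event gives $\|c^*\|\le r$, where $r=(CnkB)^{Ck}$.

**Perturbation.** Put $c_\lambda=(G+\lambda I)^{-1}b$. Since $b=Gc^*$, we have $\|c_\lambda\|\le r$. Let
$$\eta^2=\|\hat G-G\|_F^2+\|\hat b-b\|^2.$$
Projection onto the positive semidefinite cone is nonexpansive, and
$$\hat c-c_\lambda=(\hat G_++\lambda I)^{-1}\big[\hat b-b-(\hat G_+-G)c_\lambda\big].$$
Hence $\|\hat c-c_\lambda\|^2\le(1+r^2)\eta^2/\lambda^2$. As $c_\lambda$ minimizes $Q+\lambda\|\cdot\|^2$,
$$Q(\hat c)\le Q(c^*)+\lambda r^2+(\|G\|_{\rm op}+\lambda)(1+r^2)\frac{\eta^2}{\lambda^2}.$$
Exchangeability of the inputs gives $\mathbb E\eta^2\le(K^2+K)\operatorname{Err}(\theta)$. Averaging over the inputs proves the claim. ∎

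### B. Proof of Prop. 2

After an affine change of variables, the random vector is centered and $I$-log-concave. Call it $v$, and call the function $q$. Assume that $V=\mathbb E\|\nabla q\|^2$ is finite. Let $g$ be the component of $q$ orthogonal to the polynomials of degree at most $k$. We use the notation of Sec. 4.2 for $g$.

**An auxiliary environment.** For $\delta\in(0,1)$, generate points $z_i=\sqrt\delta\,v+\xi_i$, with independent standard Gaussian vectors $\xi_i$. Put $t_j=1+(j-1)\delta$. Given $Z_{j-1}$, the vector $v$ is $t_j^{-1}I$-log-concave.

We have $\nabla_v\mu(a)=\sqrt\delta\,\mathbb E_\mu[(a-\mu(a))\xi]$, whose squared norm is at most $\delta\operatorname{Var}_\mu(a)$. By (1), we may take $\chi_{j-1}=\delta/t_j$. Since $1+\chi_{j-1}=t_{j+1}/t_j$, Lemma 4 and (1) give
$$t_jN_j\text{ is nondecreasing once }F_j>0,\qquad\Delta_j(q)\le\delta V/t_j^2.\tag{8}$$

**The first $k+1$ points.** Below, $O(\cdot)$ refers to $\delta\to0$ with everything else fixed. Let $\tau=(k+1)\delta$. The likelihood ratio of $Z_{k+1}$ with respect to pure noise is
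$$L_v=\exp\Big(\sqrt\delta\,\big\langle v,\textstyle\sum_{i\le k+1}z_i\big\rangle-\tau\|v\|^2/2\Big).$$
Write $\mathbb E_0$ for expectation under pure noise. Then $\mathbb E_0L_vL_{v'}=e^{\tau\langle v,v'\rangle}$, and Jensen's inequality gives $\mathbb E_vL_v\ge e^{-\tau\mathbb E\|v\|^2/2}$. Therefore
$$F_{k+1}=\mathbb E_0\frac{(\mathbb E_v\,gL_v)^2}{\mathbb E_vL_v}\le e^{\tau\mathbb E\|v\|^2/2}\sum_{l>k}\frac{\tau^l}{l!}\big\|\mathbb E[g\,v^{\otimes l}]\big\|^2=O(\delta^{k+1}).$$
The terms with $l\le k$ vanish by orthogonality. The last step uses Cauchy–Schwarz and $\mathbb Ee^{\|v\|^2/4}<\infty$.

**The remaining points.** Fix $0<M<k+1$. Let $J\le\infty$ be the supremum of $k+1$ and of the indices $j$ for which $F_j=0$ or $t_jN_j<M$.

If $F_{k+1}=0$, the first index with $F_j>0$ has $N_j=j>M$, so $F_J=0$. Otherwise, (8) gives $t_jN_j<M$ for $k+1<j\le J$. Since $F_{j-1}/F_j=1-N_j/j$,
$$F_J\le F_{k+1}\prod_{j\ge k+2}\Big(1-\frac M{jt_j}\Big)^{-1}=O(\delta^{k+1-M}).$$
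Here we used $\sum_j1/(jt_j)=\log(1/\delta)+O(1)$.

For $j>J$, apply (7) with $\kappa=M/(jt_j)$. By (8) and $j\delta\le t_j$, we have $\Delta_j(q)/\kappa\le V/M$. The infinite sequence of points determines $v$, so
$$\mathbb Eg^2=\mathbb E[gq]\le\sqrt{F_J\,\mathbb Eq^2}+\sum_{j>J}\sqrt{\Delta_j(g)\Delta_j(q)}\le\sqrt{F_J\,\mathbb Eq^2}+2\sqrt{\frac VM\,\mathbb Eg^2}.$$
Let $\delta\to0$, and then $M\to k+1$. ∎

### C. Proof of Prop. 7

Consider i.i.d. pairs $(\phi,Y)$ with $\|\phi\|\le1$ and $Y=\langle\vartheta^*,\phi\rangle+\zeta$, where $\mathbb E[\zeta\mid\phi]=0$. Run SGD from zero on $\frac12(\langle\vartheta,\phi\rangle-Y)^2$, with step $\gamma=T^{-1/2}$. Writing $e_t=\langle\vartheta^{(t)}-\vartheta^*,\phi_t\rangle$, we have
$$\mathbb E\|\vartheta^{(t+1)}-\vartheta^*\|^2\le\mathbb E\|\vartheta^{(t)}-\vartheta^*\|^2-(2\gamma-\gamma^2)\mathbb Ee_t^2+\gamma^2\mathbb E\zeta^2.$$
Summing over $t$, and using $\gamma\le1$ and Jensen's inequality, gives
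$$\mathbb E\langle\bar\vartheta_T-\vartheta^*,\phi\rangle^2\le\frac{\|\vartheta^*\|^2+\mathbb E\zeta^2}{\sqrt T}.\tag{9}$$

Alg. 2 runs this recursion separately for each $\alpha$. By Hölder's inequality and (2), both $\|\theta_\alpha^*\|^2$ and $\mathbb E(y^\alpha)^2$ are at most $(CkB)^{4k}$. Sum (9) over the $4^k$ tuples $\alpha$. ∎

### D. Proof of Thm. 10

Write $w=(u_1,\dots,u_m,v)$, with $u_i\in\mathbb R^p$ and $v\in\mathbb R^D$. In the first case take $p=6$ and $D=1$. In the second take $D=p$. Let $n=2^{16}m^4p$.

The inputs are basis vectors. Each coordinate of $v$ is queried with probability $1/n$. The coordinates of $u$ share the remaining probability equally, so each has probability at least $1/(2mp)$.

**The environments.** Let $W_1,\dots,W_D$ be independent standard Gaussian tensors in $(\mathbb R^p)^{\otimes m}$. Define
$$\rho(u_i)=\frac{u_i}{\sqrt{p/m+\|u_i\|^2}},\qquad\Phi(u)=\bigotimes_{i\le m}\rho(u_i),\qquad f_j(u)=\langle W_j,\Phi(u)\rangle.$$
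Given $W$, let $w$ have the following density with respect to the standard Gaussian:
$$\prod_{j\le D}\big(1+a\sin v_j\,\sin f_j(u)\big),\qquad a=c_0m^{-4}.\tag{10}$$
Here $c_0\le1$ is a small constant. Under this law $u$ is standard Gaussian, the $v_j$ are independent given $u$, and $\mathbb E\|w\|^2=d$. Moreover,
$$t_j:=\mathbb E[v_j\mid u]=b\sin f_j(u),\qquad b=ae^{-1/2}.$$

**Log-concavity.** Let $\|W\|$ be the supremum of $\|(\langle W_j,a_1\otimes\dots\otimes a_m\rangle)_j\|$ over unit vectors $a_i$. For unit vectors,
$$\|\textstyle\bigotimes_ia_i-\bigotimes_ia_i'\|^2\le\sum_i\|a_i-a_i'\|^2.$$
The Sudakov–Fernique inequality thus gives $\mathbb E\|W\|\le\sqrt D+m\sqrt p$. Call $W$ *good* if $\|W\|\le2^{21}m\sqrt p$. This fails with probability at most $2^{-20}$.

We have $\|\rho\|\le1$. The first two derivatives of $\rho$ have norms at most $\sqrt{m/p}$ and $Cm/p$. For good $W$, the derivatives of $f=(f_j)_j$ along a direction of norm at most one therefore satisfy
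$$\|f'\|\le\frac{m\|W\|}{\sqrt p}\le Cm^2,\qquad\|f''\|\le\frac{Cm^2\|W\|}p\le\frac{Cm^3}{\sqrt p}.$$
The first and second partial derivatives of $(r,r')\mapsto\log(1+a\sin r\sin r')$ are bounded by $Ca$. Along any unit direction, the second derivative of the logarithm of (10) is then at most
$$Ca\big(1+\|f'\|^2+\sqrt D\,\|f''\|\big)\le Cam^4\le\tfrac12,$$
provided that $c_0$ is small enough. So every good $W$ gives a $2I$-log-concave environment.

**Error of the Bayes algorithm.** Let $E_j$ be the event that the test query is $v_j$ and that none of the $n$ observed points queries $v_j$. These events are disjoint, depend only on the inputs, and have probability at least $1/(4n)$. From now on, expectations are conditional on $E_j$ and include the Gaussian draw of $W$.

On $E_j$, the Bayes prediction is $g=\mathbb E[t_j\mid Z_n,W]$. Estimate each coordinate of $u$ by its Gaussian posterior mean given its own $N$ observations, and call the result $\hat u$. The mean squared error per coordinate is $\mathbb E(1+N)^{-1}\le2mp/n$. Since $(u,\hat u)$ is independent of $W$, comparing $g$ with $b\sin f_j(\hat u)$ gives
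$$\mathbb E(g-t_j)^2\le b^2\,\mathbb E\|\Phi(u)-\Phi(\hat u)\|^2\le b^2m^3\cdot\frac{2mp}n=2^{-15}b^2.\tag{11}$$

**Error of a meta-algorithm.** Let $\hat g$ be its prediction. We may clip $\hat g$ to $[-b,b]$, since this only reduces $|\hat g-g|$. We claim that
$$\mathbb E(\hat g-t_j)^2\ge2^{-13}b^2.\tag{12}$$

We use two estimates. First, $\mathbb E\|u_i\|^{-2}=1/(p-2)$ implies
$$\mathbb E\|\Phi(u)\|^2\ge\Big(1-\frac3{2m}\Big)^m\ge\frac1{16}.$$
Second, if $\zeta\sim N(\nu,\tau^2)$ with $\tau\le1$, then
$$\operatorname{Var}(\sin\zeta)=\tfrac12(1-e^{-\tau^2})(1+e^{-\tau^2}\cos2\nu)\ge\tau^4/8.\tag{13}$$

*First case.* The law of a training task is unchanged when $W$ is replaced by $-W$. Indeed, if the task does not query $v$, its law does not involve $W$. If it does, some block $u_i$ is unobserved, and changing the signs of both $u_i$ and $W$ preserves (10).

On $E_1$, the joint law of $u$ and the test dataset does not involve $W$ either. Thus $(\hat g,t_1)$ and $(\hat g,-t_1)$ have the same law. By (13) with $\tau=\|\Phi(u)\|$, we get $\mathbb E(\hat g-t_1)^2\ge\mathbb Et_1^2\ge2^{-11}b^2$.

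*Second case.* Reveal the test vector $u$, the corresponding training vectors $u^{(1)},\dots,u^{(T)}$, the values $f_j(u^{(t)})$, and all tensors other than $W_j$. On $E_j$, everything the meta-algorithm sees can be generated from this information and independent randomness.

Conditionally on this information, $f_j(u)$ is Gaussian. Its variance $\tau^2$ is the squared distance of $\Phi(u)$ from the span of the $\Phi(u^{(t)})$. Since $\mathbb E\,\Phi\Phi^\top\preceq p^{-m}I$,
$$\mathbb E\tau^2\ge\frac1{16}-\frac T{p^m}\ge\frac1{32}.$$
Now (13) and Jensen's inequality give (12).

**Conclusion.** By (11), (12) and the triangle inequality, $\mathbb E(\hat g-g)^2\ge2^{-15}b^2$. Tensors that are not good contribute at most $4b^2\cdot2^{-20}$ to this expectation. Summing over $j$ and using (3), we find a good $W$ for which the expected gap is at least
$$\frac D{4n}\cdot2^{-16}b^2\ge c\,m^{-12}.\qquad∎$$
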